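# Sharp Convergence Threshold for the Proximal Gradient Algorithm with a Randomly Mismatched Adjoint in Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the adjoint of the forward operator is approximated, the proximal gradient algorithm no longer minimizes a cost function. The usual guarantees restore monotonicity through a quadratic penalty. They are only sufficient, and they only bound the error. We determine the exact convergence threshold and the exact asymptotic error for the $\ell_1$ and elastic net penalties in a random model. The $M\times N$ forward matrix and the noise are Gaussian, $M/N\to\delta\in\,]0,1[$, and the adjoint is corrupted by an independent Gaussian matrix of arbitrary relative size $\varepsilon$. At most one exceptional quadratic weight is excluded. Below a critical regularization level, with probability tending to one, all fixed points are unstable and the algorithm does not converge. Above it, exactly one fixed point is stable, and the algorithm, with a small step size and continuation, reaches it at a linear rate independent of $N$. A quadratic weight of order $\varepsilon^4$ is therefore enough, whereas monotonicity requires order $\varepsilon^2$ for small $\varepsilon$. With no quadratic term, the mismatch has the same asymptotic effect as keeping only $M/(1+\varepsilon^2)$ measurements.**

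***Index Terms*—Proximal gradient algorithm, adjoint mismatch, phase transition, compressed sensing, Kac–Rice formula, non-Hermitian random matrices.**

## I. Introduction

Many reconstruction tasks amount to estimating $\bar x\in\mathbb R^N$ from
$$y=H\bar x+b,\tag{1}$$
where $H\in\mathbb R^{M\times N}$ and $b$ is a noise vector. When $M<N$, a standard estimate minimizes a least-squares term plus a sparsity penalty, and it can be computed by the proximal gradient algorithm (PGA). Each iteration applies $H$ and $H^\top$. In large problems, notably in tomography [3], a cheaper matrix $K$ often stands in for $H^\top$. One then needs to know whether the iteration still converges and how much accuracy is lost.

Linear iterations were studied in [3]–[5]. Savanier *et al.* [1], [2] treated general convex penalties. They proved convergence when $KH+\kappa\,\mathrm{Id}$ is cocoercive, where $\kappa$ is the weight of a quadratic term, and they bounded the distance from the limit to the true minimizer. In their experiment with an $\ell_1$ penalty, PGA diverges for a small $\kappa$ and converges for a large one. Later works cover primal-dual methods [6], [7] and semimonotone operators [8]. Thresholding with $K\ne H^\top$ has also been analyzed under coherence assumptions [9]. For nonlinear iterations, these results give sufficient conditions and do not locate the point where convergence is lost.

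Exact asymptotics are known for Gaussian $H$ without mismatch [10], [11], but the proof in [11] relies on a convex objective. Two other works suggest what to expect without one. Akemann, Byun and Kang [12] showed that the spectrum of a product of two correlated complex Gaussian matrices fills an ellipse, which reaches the origin when the squared correlation equals the aspect ratio. Blumenthal, Rocks and Mehta [13] obtained the same criterion, by the nonrigorous cavity method, for the onset of chaos in a non-reciprocal ecological model.

In this paper, we prove a sharp threshold for the mismatched PGA when $H$, $K-H^\top$ and $b$ are Gaussian and the penalty is $\ell_1$ or elastic net (Theorem III.7). To our knowledge, it is the first result of this kind for PGA with an adjoint mismatch. The convergent phase includes cases where $KH+\kappa\,\mathrm{Id}$ is not monotone. We count fixed points with the Kac–Rice formula, as was done for non-gradient systems in [14], [15]. The idea of using this formula to obtain local convergence of an algorithm appears in [16].

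Section II collects the background. Section III establishes the threshold. Section IV draws the consequences for compressed sensing, and Section V concludes.

## II. Optimization background

### A. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Scalars are identified with multiples of $\mathrm{Id}$. For an index set $S$, $H_S$ contains the corresponding columns of $H$, $K_S$ the corresponding rows of $K$, and $P_S$ is the coordinate projector. The map $\operatorname{soft}(u;\theta)=\operatorname{sign}(u)(|u|-\theta)_+$ acts entrywise, and $W_2$ is the quadratic Wasserstein distance.

Positive constants $c,C$ do not depend on $N$ and may change from line to line. An event holds *w.h.p.* if its probability tends to one, and *w.e.p.* if its probability is at least $1-e^{-cN}$ for large $N$. We write $U\approx V$ if, for every $\eta>0$, $\|U-V\|\le\eta$ w.e.p.

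### B. Proximal gradient algorithm for the elastic net criterion

For $\lambda>0$ and $\kappa\ge0$, the problem of interest is
$$\operatorname*{minimize}_{x\in\mathbb R^N}\ \tfrac12\|y-Hx\|^2+\lambda\|x\|_1+\tfrac\kappa2\|x\|^2 .\tag{2}$$
With step size $\gamma$ and no relaxation, PGA is
$$x_{n+1}=\operatorname{soft}\big((1-\gamma\kappa)x_n-\gamma H^\top(Hx_n-y);\gamma\lambda\big).\tag{3}$$
We write $\kappa=\nu\lambda$ and keep $\nu\ge0$ fixed, so that $\lambda$ scales the whole penalty. *Continuation* [17] starts with a large $\lambda$ and lowers it in stages.

### C. Probabilistic tools

Let $X,G$ be independent $M\times k$ matrices with i.i.d. $\mathcal N(0,1/M)$ entries, where $M\asymp N$ and $k\le N$.

**(T1) Concentration** [18]. The norms of $X,G$ are at most a constant $C_0$ w.e.p. Suppose a function is $C$-Lipschitz for $\|\cdot\|_F$ on this event. It deviates there by more than $\eta$ from a deterministic value with probability at most $2e^{-c\eta^2N}$. For a Lipschitz constant $C/\sqrt N$, the bound is $2e^{-c\eta^2N^2}$.

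**(T2) Marchenko–Pastur law** [19]. Let $k/M\to\rho>0$, $W=X^\top X$, and
$$\varphi(\tau)=(1-\tau)(1-\rho/\tau).\tag{4}$$
For $R>\sqrt\rho$, $\varphi$ maps $\{|\tau|>R\}$ conformally onto the complement of a filled ellipse $E_R$, with logarithmic capacity $R$ and leftmost point $\varphi(R)$. If $|\tau|>\max(\sqrt\rho,\rho)$, the spectrum of $W$ stays away from $\mu=\varphi(\tau)$ w.h.p., and in probability
$$\tfrac1k\operatorname{tr}(W-\mu)^{-1}\to\frac1{\tau-\rho},\qquad \tfrac1k\|W^{1/2}(W-\mu)^{-1}\|_F^2\to\frac1{|\tau|^2-\rho}.\tag{5}$$
The second limit follows from the first by taking imaginary parts. Integrating the first gives, for $\kappa>0$,
$$\tfrac1M\log\det(W+\kappa)\to\min_{\beta>0}\psi_\rho(\beta),\qquad \psi_\rho(\beta)=\rho\log(\beta+\kappa)+\beta-1-\log\beta .\tag{6}$$

**(T3) Hanson–Wright inequality with a net** [18]. Let $\Pi$ be deterministic with bounded norm, and let $\eta>0$. If $k/N$ is small enough, then $\|X^\top\Pi X-\operatorname{tr}\Pi/M\|+\|G^\top\Pi X\|\le\eta$ w.e.p., uniformly in $k$.

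**(T4) Anticoncentration** [20]. A nonzero polynomial $p$ of degree $d$ in Gaussian variables satisfies $\mathbb P(|p|\le\eta(\mathbb Ep^2)^{1/2})\le Cd\,\eta^{1/d}$.

**(T5) Intrinsic freeness** [21, Thm. 1.2]. Let $F=F_0+\sum g_iF_i$, with self-adjoint $d\times d$ coefficients and i.i.d. standard Gaussian $g_i$. Let $F_{\rm free}=F_0\otimes1+\sum F_i\otimes s_i$, with free semicircular $s_i$. Put $\varsigma^2=\|\sum_{i\ge1} F_i^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $F$. With probability at least $1-e^{-t^2}$, the spectrum of $F$ lies within $C(\sqrt{\upsilon\varsigma}\,\log^{3/4}d+\upsilon t)$ of that of $F_{\rm free}$.

## III. Adjoint mismatch

### A. Mismatched algorithm

The following model is assumed throughout.

- $N\to\infty$ and $M/N\to\delta\in\,]0,1[$.
- $K=(H+\varepsilon G)^\top$ with $\varepsilon>0$, where $H$ and $G$ are independent with i.i.d. $\mathcal N(0,1/M)$ entries. We set $\alpha=1+\varepsilon^2$.
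- $b\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $(H,G)$, with $\sigma>0$.
- $\bar x$ is deterministic. The empirical law of its entries converges in $W_2$ to the law of a variable $\bar X$ with $\mathbb P(\bar X\neq0)>0$.

By rotation invariance, this also covers sparsity in an orthonormal wavelet basis. The mismatched PGA is
$$x_{n+1}=T_{\lambda_n}x_n,\qquad T_\lambda x=\operatorname{soft}\big((1-\gamma\nu\lambda)x-\gamma K(Hx-y);\gamma\lambda\big).\tag{7}$$
A *run with target $\lambda$* is a deterministic choice of $x_0$, $\gamma>0$ and $(\lambda_n)$, possibly depending on $N$, such that $\lambda_n\ge\lambda$, $\gamma\nu\lambda_n<1$, and $\lambda_n=\lambda$ for large $n$. Constant sequences are allowed.

Let $L=KH+\kappa$. The fixed points of $T_\lambda$ are the solutions of
$$K(Hx-y)+\kappa x+\lambda v=0,\qquad v\in\partial\|\cdot\|_1(x).\tag{8}$$
A fixed point with support $S$ is called *stable* if $L_{SS}$ has no eigenvalue with negative real part. This notion does not depend on $\gamma$.

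**Proposition III.1** *Fix $\lambda$ and a run with target $\lambda$. Almost surely:*

(i) *Every fixed point has $L_{SS}$ invertible, $|v_i|<1$ for $i\notin S$, and $|S|\le M$ if $\kappa=0$.*

(ii) *If the run converges, its limit is a stable fixed point.*

*Proof.* (i) If $\kappa=0$ and $|S|>M$, the sign vector $v_S$ lies in the range of $K_S$, which is a null event. In the other cases $\det L_{SS}$ is a nonzero polynomial, so the signed support determines $x$ from $(H,y,K_S)$. Each remaining row of $K$ has a conditional density, so $|v_i|\ne1$.

(ii) By (i), the iterates eventually have the signed support of the limit. From some index $n_0$ on, $d_n=(x_{n+1}-x_n)_S$ thus satisfies $d_{n+1}=(\mathrm{Id}-\gamma L_{SS})d_n$. There are countably many choices of $n_0$ and of the signs of $x_1,\dots,x_{n_0+1}$. For each, $d=d_{n_0}$ is a polynomial in $(H,K,y)$.

We claim that the vectors $(H_SK_S)^iH_Sd$, for $0\le i<j=\min(|S|,M)$, are almost surely linearly independent. It suffices to find one value of $(H,K,y)$, compatible with the signs or not, for which they are. At $H=0$, the slope $g$ of an entry of $x_n$ with respect to the same entry of $Ky$ starts at $0$. At each step it becomes $0$ or $(1-\gamma\nu\lambda_n)g+\gamma$. Hence $\kappa g<1$, and the entry of $d$ has slope $\gamma(1-\kappa g)\neq0$. Take for $K_S$ the rectangular identity, and choose $y$ so that the first $j$ entries of $d$ are nonzero. Then take $H$ small, with $H_S$ rectangular diagonal with distinct positive entries. A Vandermonde determinant proves the claim.

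These vectors span the range of $H_S$. Since $d_n\to0$, the powers of $1-\gamma\kappa-\gamma H_SK_S$ tend to zero on that range. So every nonzero eigenvalue $\mu$ of $K_SH_S$ has $|1-\gamma(\kappa+\mu)|<1$, and the limit is stable. ∎

### B. Critical regularization parameter

Let $\xi\sim\mathcal N(0,1)$ be independent of $\bar X$. For $s,\theta>0$, define
$$\zeta=1+\nu\theta,\qquad \hat X=\operatorname{soft}(\bar X+s\xi;\theta)/\zeta,\qquad \rho=\mathbb P(\hat X\ne0)/\delta,\qquad\chi=\alpha\rho/\zeta^2 .$$
The threshold is determined by the scalar system
$$s^2=\alpha\Big(\sigma^2+\tfrac1\delta\,\mathbb E(\hat X-\bar X)^2\Big),\qquad \lambda=\theta\Big(1-\frac\rho\zeta\Big),\qquad \chi\le1.\tag{9}$$
With $I=\mathbf 1_{\hat X\ne0}$ and $Z=(\hat X-\bar X)/s$, we also set $\omega_j=\frac\alpha\delta\mathbb E[IZ^{2-j}\xi^j]$ for $j=0,1,2$, and
$$Q(\tau)=(\tau-\omega_1)(\tau-\omega_1/\alpha)+(\omega_2/\alpha-\rho)(\tau-\omega_0).\tag{10}$$

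**Proposition III.2** *There is $\lambda_c=\lambda_c(\nu)\ge0$ such that (9) has no solution $(s,\theta)$ if $0<\lambda<\lambda_c$, and exactly one if $\lambda>\lambda_c$. This solution is continuous in $\lambda$ and satisfies $\chi<1$ and $Q(\zeta)>0$. Moreover, $\nu\lambda_c\le\varepsilon^4/(4\alpha)$. If $\nu=0$, then $\lambda_c>0$ and $\chi\to1$ as $\lambda\downarrow\lambda_c$.*

*Proof.* Put $t=\theta/s$ and $Y=\bar X/s$, and let $\phi$ be the density of $\xi$. The numbers
$$e_1=\tfrac\alpha\delta\mathbb E\big[Y(\phi(t-Y)-\phi(t+Y))\big],\qquad e_2=\tfrac\alpha\delta\, t\,\mathbb E\big[\phi(t-Y)+\phi(t+Y)\big]$$
are positive. Gaussian integration by parts gives $\omega_1=\alpha\rho/\zeta-e_1$ and $\omega_2=\alpha\rho-e_1+e_2$. In the variables $(\log s,\log t)$, the partial derivatives of $\hat X$ are $IsZ/\zeta$ and $Is(Z-\xi)/\zeta$. Those of $\alpha\rho$ are $-e_1$ and $-e_2$.

Consider the first equation of (9) for fixed $t$. At a solution, $\omega_0<1\le\zeta$, so the difference of its two sides has derivative $2s^2(1-\omega_0/\zeta)>0$ in $\log s$. There is thus at most one solution $s(t)$, and it is $C^1$. Letting $s\to0$ and $s\to\infty$ shows that it exists for $t>t_0$. Here $t_0=0$ if $\nu>0$, and $\frac\alpha\delta\mathbb E(|\xi|-t_0)_+^2=1$ if $\nu=0$. In the latter case there is no solution for $t\le t_0$, because the risk of soft thresholding is smallest at zero. As $t\to\infty$, the bound $|\hat X|\le|\bar X|+s(|\xi|-t)_+$ shows that $s$ stays bounded, $\rho,\omega_j\to0$, and $\lambda\to\infty$.

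Along this curve, let a prime denote $(\zeta-\omega_0)\,d/d\log t$. Put $\Delta=\zeta-\omega_1$ and $D=e_1-e_2=\alpha\rho-\omega_2$. The derivatives above give $(\log\theta)'=\Delta$ and
$$\zeta^2\chi'=D(\zeta-\omega_0)-e_1\Delta-2\alpha\rho(1-1/\zeta)\Delta,\qquad \lambda'=\theta Q(\zeta)/\zeta .\tag{11}$$
Suppose that $\chi\le1$. Then $\Delta\ge e_1>D$, and
$$D(1/\chi-\omega_0)<\Delta^2.\tag{12}$$
This is clear if $D\le0$. Otherwise the left side is at most $(\zeta-\sqrt{\omega_0\omega_2})^2$, and $\omega_1<\sqrt{\omega_0\omega_2}\le\zeta$. The Cauchy–Schwarz inequality is strict here because $IZ$ and $I\xi$ are not proportional.

If $\chi=1$, then $e_1=\Delta$, and (12) gives $D(\zeta-\omega_0)<\Delta^2+\Delta(\zeta-1)$. Hence $\chi'<0$. If $\chi\le1$ and $\lambda\ge0$, then $1/\chi\ge\zeta/\alpha$, and (12) gives
$$\alpha Q(\zeta)=\Delta^2+(\alpha-1)\zeta\Delta-D(\zeta-\omega_0)>0 .$$
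Therefore $\{t:\chi\le1,\ \lambda>0\}$ is an unbounded interval on which $\lambda$ increases strictly, and $\chi<1$ in its interior. We define $\lambda_c$ as the infimum of $\lambda$ there.

Let $t_1$ be the left end of the interval. If $t_1>t_0$, then $\chi=1$ or $\lambda=0$ at $t_1$. For $\nu=0$, as $t\downarrow t_0$ we have $s\to\infty$ and $\chi\to\frac\alpha\delta\mathbb P(|\xi|>t_0)>1$. So $t_1>t_0$, and since $\lambda\ge\theta(1-1/\alpha)$, we get $\lambda_c>0$ and $\chi=1$ at $t_1$. If $\nu>0$, $t_1=0$ and $\lambda_c>0$, then $s\to\infty$ as $t\downarrow0$, and (9) forces $\chi\to1$. Thus $\chi\to1$ whenever $\lambda_c>0$. Finally, $\nu\lambda=(\zeta-1)(1-\chi\zeta/\alpha)$, and $(\zeta-1)(1-\zeta/\alpha)\le\varepsilon^4/(4\alpha)$. ∎

### C. Spectrum of the modified gradient operator

For a fixed support of size $k$, $K_SH_S$ has the law of $A=(X+\varepsilon G)^\top X$, with $X,G$ as in Section II-C. In this subsection $k/M\to\rho>0$.

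**Lemma III.3** *Let $\mu=\varphi(\tau)$ with $|\tau|>\max(\sqrt{\alpha\rho},\rho)$. Then $\|(A-\mu)^{-1}\|\le C$ w.e.p. For bounded deterministic vectors $e,f$,*
$$\tfrac1k\operatorname{tr}(A-\mu)^{-1}\approx\frac1{\tau-\rho},\qquad e^\top(A-\mu)^{-1}f\approx\frac{e^\top f}{\tau-\rho}.$$

*Proof.* Given $X$, the matrix $A-\mu$ has the law of $(\mathrm{Id}+\varepsilon G'\Gamma)(W-\mu)$. Here $G'$ is $k\times k$ with i.i.d. $\mathcal N(0,1/M)$ entries, and $\Gamma=W^{1/2}(W-\mu)^{-1}$ may be taken diagonal. By (5), $\varrho=\varepsilon^2\|\Gamma\|_F^2/M\to\varepsilon^2\rho/(|\tau|^2-\rho)<1$.

Realize the free semicircular variables as $l_{ij}+l_{ij}^*$, where the $l_{ij}$ are isometries with orthogonal ranges. The free model of $\varepsilon G'\Gamma$ is $\Lambda_++\Lambda_-$, where $\Lambda_+=\varepsilon M^{-1/2}\sum e_ie_j^\top\Gamma\otimes l_{ij}$ and $\Lambda_-$ is the same sum with $l_{ij}^*$. Direct computation gives
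$$(\Lambda_+^n)^*\Lambda_+^n=\tfrac{\varepsilon^2k}M\varrho^{n-1}\Gamma^*\Gamma,\qquad\Lambda_-^n(\Lambda_-^n)^*=\varrho^n,\qquad\Lambda_-\Lambda_+=\tfrac{\varepsilon^2}M\Gamma^2 .$$
So $1+\Lambda_-+\Lambda_+=(1+\Lambda_-)(1+\Lambda_+)-\Lambda_-\Lambda_+$ has a bounded inverse. Apply (T5) to the self-adjoint dilation, for which $\varsigma=O(1)$ and $\upsilon=O(N^{-1/2})$. The smallest singular value of $A-\mu$ is then at least $c$ w.h.p., hence w.e.p. by (T1). A finite net makes this locally uniform in $\tau$.

For large $|\mu|$, expand $(\mathrm{Id}+\varepsilon G'\Gamma)^{-1}$ in a Neumann series. The term of order $n\ge1$ contributes $O(1)$ to the expected trace, because a closed walk of length $n$ that repeats each directed edge visits at most $n/2$ vertices. With (5) and (T1), this proves the trace estimate for large $|\mu|$. Vitali's theorem extends it to all the stated $\tau$. The last estimate follows from the orthogonal invariance of $A$ and concentration on the rotation group [18]. ∎

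The leftmost point of $E_{\sqrt{\alpha\rho}}$, which is the ellipse of [12] in our normalization, is
$$\ell(\rho)=(1-\sqrt{\alpha\rho})(1-\sqrt{\rho/\alpha}).\tag{13}$$
The next estimate is strong enough to be summed over all $2^N$ supports.

**Proposition III.4** *Suppose that $\ell(\rho)+\kappa<0$. The probability that $\|X\|,\|G\|\le C_0$ and $A+\kappa$ has no eigenvalue with negative real part is at most $e^{-cN^2}$ for large $N$.*

*Proof.* Put $R=\sqrt{\alpha\rho}$. Since $\ell(\rho)<0$, we have $R>\rho$. We show that the event confines a vector of traces to a set that is too small for its density.

*Step 1: test polynomials.* The set $E_R\cap\{\operatorname{Re}\mu\ge-\kappa\}$ is a proper compact convex subset of $E_R$. By the Schwarz lemma its capacity is less than $R$. Capacity equals the Chebyshev constant [22]. So there are $R_1<R<R_2$ and a real monic polynomial $p$ of degree $d$ with $|p|\le R_1^d$ on $E_{R_2}\cap\{\operatorname{Re}\mu\ge-\kappa\}$. The monic polynomials $p_j=\mu^{j\bmod d}\,p^{\lfloor j/d\rfloor}$ satisfy $|p_j|\le CR_1^j$ on this set, and $|p_j'|\le C^j$ on any fixed disc.

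*Step 2: few eigenvalues lie outside $E_{R_2}$.* Define a polynomial $f_n$ by $f_n(\varphi(\tau))=\tau^n+(\rho/\tau)^n$, and fix $R'\in\,]R,R_2[$. Lemma III.3 and Cauchy's formula give $\|f_n(A)\|\le CR'^n$ w.h.p., with $C$ independent of $n$. By (T1), $\|f_n(A)\|_F\le2CR'^n\sqrt k$ on the bounded-norm event, except with probability $e^{-cN^2}$. Outside $E_{R_2}$ we have $|f_n|\ge R_2^n/2$ for large $n$. Given $\eta>0$, Schur's inequality with a large fixed $n$ shows that at most $\eta N$ eigenvalues lie there.

Let $J=\lfloor\eta_1N\rfloor$, with $\eta_1>0$ to be chosen. Round these exceptional eigenvalues to a grid of mesh $C^{-J}$. On the event of the statement, up to probability $e^{-cN^2}$, the vector $(\operatorname{tr}p_j(A))_{1\le j\le J}$ then lies in a deterministic set of volume at most
$$e^{C\eta NJ}(CN)^JR_1^{J^2/2},$$
where $C$ does not depend on $\eta$.

*Step 3: density.* Let $g$ be the first column of $G$. Write $A=A_0+\varepsilon e_1g^\top X$ and $t_j=\varepsilon g^\top XA_0^{j-1}e_1$. As formal power series,
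$$\det(\mathrm{Id}-uA)=\det(\mathrm{Id}-uA_0)\Big(1-\sum_{j\ge1}t_ju^j\Big).$$
Taking logarithms, $\operatorname{tr}p_j(A)$ equals $jt_j$ plus a function of $A_0,t_1,\dots,t_{j-1}$. Given $(X,A_0)$, the vector of traces therefore has density at most $(CN)^J/V$. Here $V$ is the volume spanned by the vectors $XA_0^{j-1}e_1$, $j\le J$. Replacing $A_0$ by $A$ changes these vectors by a unit triangular transformation, which preserves $V$.

We compute $V$ by successive Gaussian exposure, as for the bidiagonal Wishart model [23]. Set $v_1=e_1$. Let $h_iu_i$ be the component of $Xv_i$ orthogonal to $u_1,\dots,u_{i-1}$. Let $h_i'v_{i+1}$ be the component of $(X+\varepsilon G)^\top u_i$ orthogonal to $v_1,\dots,v_i$. The $u_i,v_i$ are unit vectors and $h_i,h_i'>0$. At each stage, the unexposed blocks of $X$ and $G$ are still i.i.d. Gaussian. So $Mh_i^2$ and $Mh_i'^2/\alpha$ are independent chi-square variables, with $M-i+1$ and $k-i$ degrees of freedom, and
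$$V=\prod_{i\le J}h_i^{J-i+1}h_i'^{\,J-i}.$$
A chi-square variable $U$ with $d>2J$ degrees of freedom satisfies $\mathbb EU^{-j/2}\le(d-2J)^{-j/2}$ for $j\le2J$. Fix $R_3\in\,]R_1,R[$. For small $\eta_1$ we obtain $\mathbb EV^{-1}\le C^JR_3^{-J^2/2}$.

The probability is thus at most $e^{-cN^2}+e^{C\eta NJ+O(N\log N)}(R_1/R_3)^{J^2/2}$. Taking $\eta$ much smaller than $\eta_1$ ends the proof. ∎

### D. Fixed points

With a fixed point $x$ we associate $z=x-\bar x$, $r=Hx-y$, $k=|S|$, and
$$q=\sigma^2+\frac{\|z\|^2}M,\qquad\beta=\frac{\|r\|}{\sqrt{Mq}},\qquad a=z+\frac{\lambda v+\kappa x}\beta .\tag{14}$$
Conversely, $(a,\beta)$ determines $x$, $v$, $S$ and $q$, since
$$x=\operatorname{soft}(\bar x+a;\lambda/\beta)/(1+\kappa/\beta).\tag{15}$$
Put $\hat z=z/\sqrt{Mq}$, $\hat a=a/\sqrt{Mq}$ and $\Sigma=\mathrm{Id}-\hat z\hat z^\top$.

Now regard $(x,v)$ as deterministic. Then $r\sim\mathcal N(0,q\,\mathrm{Id})$. Condition on $r$ and rotate $\mathbb R^M$ so that $r=\|r\|e_1$, which leaves $L$ unchanged. The last $M-1$ rows of $H$ are i.i.d. $\mathcal N(0,\Sigma/M)$. The first row of $H$ is $h\sim\mathcal N(\beta\hat z,\Sigma/M)$, and that of $K^\top$ is $u\sim\mathcal N(\beta\hat z,(\Sigma+\varepsilon^2)/M)$. Equation (8) says exactly that $u=\hat z-\hat a$.

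Let $\mathbb P_{a,\beta}$ be the law obtained by conditioning also on this value of $u$. The last $M-1$ rows are unaffected. The row $h$ is independent of them and Gaussian, with covariance at most $\mathrm{Id}/M$ and mean
$$u-\varepsilon^2(\Sigma+\varepsilon^2)^{-1}(u-\beta\hat z).\tag{16}$$

For $\lambda>\lambda_c$, let $(s,\theta)$ solve (9). We call $(a,\beta)$ *$\eta$-typical* if $|\beta-\lambda/\theta|\le\eta$ and the empirical law of $(\bar x_i,a_i)$ is within $\eta$ of the law of $(\bar X,s\xi)$ in $W_2$. We exclude at most one value of $\kappa$ by assuming that
$$\kappa=0\quad\text{or}\quad\kappa\ne-\ell(1/\delta).\tag{17}$$

**Proposition III.5** *Assume (17).*

(i) *If $\lambda<\lambda_c$, then w.h.p. there is no stable fixed point.*

(ii) *If $\lambda>\lambda_c$ and $\eta>0$, then w.h.p. every stable fixed point is $\eta$-typical.*

(iii) *In the setting of (ii), suppose that a property of $(a,\beta,L)$ has $\mathbb P_{a,\beta}$-probability at least $1-e^{-cN}$ for all $\eta$-typical $(a,\beta)$. Then w.h.p. it holds at every stable fixed point.*

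*Proof. Step 1: preliminary bounds.* Let $\mathcal A=\{\rho\in[0,1/\delta]:\ell(\rho)+\kappa\ge0\}$ if $\kappa>0$, and $\mathcal A=[0,1/\alpha]$ if $\kappa=0$. Apply Propositions III.1 and III.4 with a union bound over supports. For some sequence $\eta_N\to0$, w.h.p. every stable fixed point has $\operatorname{dist}(k/M,\mathcal A)\le\eta_N$.

The polynomial $\det L_{SS}$ has degree at most $2N$ and mean $\mathbb E\det(W+\kappa)\ge e^{-CN}$, where $k\le M$ if $\kappa=0$. By (T4), w.h.p. all these determinants exceed $e^{-2N^3}$ in modulus, so every fixed point has $q\le e^{N^4}$. Below we count only fixed points satisfying these two bounds, on the event $\|L\|\le C$.

*Step 2: Kac–Rice formula.* Let $\Psi$ be the left side of (8), and $p_\Psi$ its density. The expected number of fixed points with a property $\mathcal B$ is the sum over signed supports of
$$\int\lambda^{N-k}\,p_\Psi(0)\,\mathbb E\big[|\det L_{SS}|\mathbf 1_{\mathcal B}\mid\Psi=0\big]\,dx_S\,dv_{S^c}.$$
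To see this, freeze $H$, $b$ and all columns of $K$ but the first. Where $r_1\ne0$, the equation $\Psi=0$ expresses this column as a smooth function of $(x_S,v_{S^c})$. Its Jacobian is $|r_1|^{-N}\lambda^{N-k}|\det L_{SS}|$, and the area formula applies. Almost surely $r_1\ne0$ at all fixed points, since on each signed support $r$ is a nonzero rational function of the data, with exchangeable entries.

The density of $\beta$ is at most $C\sqrt M\beta^{M-1}e^{-M(\beta^2-1)/2}$. Given $\beta$, the vector $\Psi$ is Gaussian with covariance $\beta^2q(\Sigma+\varepsilon^2)$. Put $w=u-\beta\hat z=(1-\beta)\hat z-\hat a$ and $f=-\hat a/\alpha$. Then
$$w^\top(\Sigma+\varepsilon^2)^{-1}w\ \ge\ 2w^\top f-f^\top(\Sigma+\varepsilon^2)f\ \ge\ \|\hat a\|^2/\alpha-(1-\beta)^2 .$$
Also $\det(\Sigma+\varepsilon^2)\ge\varepsilon^2\alpha^{N-1}$, and for fixed $\beta$ we have $\lambda^{N-k}dx_S\,dv_{S^c}=\beta^N(\beta+\kappa)^{-k}da$. Let $\phi_{s^2}$ denote the density of $\mathcal N(0,s^2\mathrm{Id})$. The expected number is at most
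$$C\sqrt M\iint e^{-M\psi_{k/M}(\beta)}\,\mathbb E_{a,\beta}\big[|\det L_{SS}|\mathbf 1_{\mathcal B}\big]\,\phi_{\alpha q}(a)\,da\,\frac{d\beta}\beta .\tag{18}$$

*Step 3: the determinant.* We claim that, uniformly under the bounds of Step 1,
$$\mathbb E_{a,\beta}\big[(\det L_{SS})^2\mathbf 1_{\|L\|\le C}\big]\le\exp\big(2M\min\psi_{k/M}+o(N)\big).\tag{19}$$
We may assume $k>4$ and $k/M\to\rho\in\mathcal A$. Under $\mathbb P_{a,\beta}$, each of $H$ and $K$ is a perturbation of rank at most two of the unconditioned model. So $L_{SS}$ differs from $A+\kappa$ by rank at most four. By interlacing of singular values, $(\det L_{SS})^2$ is at most $C$ times the sum of the squared minors of order $k-4$ of $A+\kappa$.

Given $X$, the matrix $A+\kappa$ is orthogonally conjugate in law to $\operatorname{diag}(w_i+\kappa)+\varepsilon G'\operatorname{diag}(\sqrt{w_i})$, where the $w_i$ are the eigenvalues of $W$. Expanding multilinearly in the columns, this sum of squared minors has conditional mean
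$$\sum_{\substack{U\subset U'\\|U'|=k-4}}\frac{(|U|+4)!}{4!}\prod_{i\in U}\frac{\varepsilon^2w_i}M\prod_{i\in U'\setminus U}(w_i+\kappa)^2\ \le\ Ck^8\det(W+\kappa')^2\sum_{j\le k}\varrho^j .$$
Here $\kappa'>\kappa$ is arbitrary, $C$ depends on $\kappa'$, and $\varrho=\frac{\varepsilon^2}M\operatorname{tr}W(W+\kappa')^{-2}$. Since $\rho\in\mathcal A$, (5) shows that the limit of $\varrho$ is at most one. Both $\varrho$ and $M^{-1}\log\det(W+\kappa')$ are globally $C/\sqrt N$-Lipschitz in $X$. By Gaussian concentration, they may be replaced by their limits at the cost of a factor $e^{o(N)}$. Both limits are zero if $\rho=0$. Using (6) and letting $\kappa'\downarrow\kappa$ gives (19).

*Step 4: localization.* We have $\phi_{\alpha q}(a)\le eN\int\phi_{s^2}(a)\,ds/s$, where the integral is over $1\le s^2/(\alpha q)\le e^{2/N}$. By the Cauchy–Schwarz inequality, (18) is at most
$$e^{o(N)}\iint\mathbb E\Big[e^{-M(\psi_{k/M}(\beta)-\min\psi_{k/M})}\,\mathbb P_{a,\beta}(\mathcal B)^{1/2}\,\mathbf 1_{1\le s^2/(\alpha q)\le e^{2/N}}\Big]\frac{ds}s\frac{d\beta}\beta .$$
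The expectation is over $a=s(\xi_i)_{i\le N}$ with i.i.d. standard Gaussian $\xi_i$, still under the bounds of Step 1. In particular $\log s$ ranges over an interval of length $O(N^4)$.

The gap $\psi_{k/M}(\beta)-\min\psi_{k/M}$ is at least $c|\log\beta|-C$, so $\beta$ may be confined to a compact subset of $]0,\infty[$. Fix $\eta'>0$. Up to an exponentially small contribution, we may also assume that the gap is at most $\eta'$, and that the empirical law of $(\bar x_i,\xi_i)$ is within $\eta'$ of the law of $(\bar X,\xi)$ in $W_2$.

Take any sequence of such configurations with $N\to\infty$ and $\eta'\to0$. Pass to a subsequence along which $\beta$ converges, $k/M\to\rho\in\mathcal A$, and $s$ converges in $]0,\infty]$. At the limit, put $\theta=\lambda/\beta$ and $\zeta=1+\kappa/\beta=1+\nu\theta$. Since $\beta$ minimizes $\psi_\rho$, we have $\beta=1-\rho/\zeta$, which is the second relation of (9). It follows that $\varphi(\zeta)=-\kappa$ and $\zeta>\sqrt\rho$. As $\varphi$ decreases on $[\sqrt\rho,\infty[$, the condition $\rho\in\mathcal A$ gives $\alpha\rho\le\zeta^2$.

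If $s\to\infty$, then $\rho=1/\delta$, and $s^2/(\alpha q)\to1$ gives $\alpha\rho=\zeta^2$. This means $\kappa=-\ell(1/\delta)>0$, contrary to (17). So $s$ has a finite limit, and (15) shows that $(s,\theta)$ solves (9).

Hence, for small $\eta'$ and large $N$, no configuration remains if $\lambda<\lambda_c$, and all remaining ones are $\eta$-typical if $\lambda>\lambda_c$. The three assertions follow from Markov's inequality. For (iii), take for $\mathcal B$ the failure of the property. ∎

### E. Convergence result

Put $B=\mathrm{Id}-\gamma L$. Differences of iterates satisfy $T_\lambda x-T_\lambda x'=DB(x-x')$, where $D$ is diagonal with entries in $[0,1]$. Since $L$ need not be monotone, we prove contraction over several steps. The estimate must tolerate changes of the support along the way.

**Lemma III.6** *Let $\Lambda\subset\,]\lambda_c,\infty[$ be compact. There is $\gamma_0>0$ such that, for each $\gamma\in\,]0,\gamma_0]$, there are $J\in\mathbb N$ and $\eta>0$ with the following property. For large $N$, $\lambda\in\Lambda$ and $\eta$-typical $(a,\beta)$, with $\mathbb P_{a,\beta}$-probability at least $1-e^{-\eta N}$,*
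$$\|D_JB\cdots D_1B\|\le1/4\tag{20}$$
*for all diagonal matrices $D_j$ with entries in $[0,1]$ that each differ from $P_S$ in at most $\eta N$ entries. If $\nu=0$, then $\gamma_0$ can be chosen to depend on $\Lambda$ only through $\min\Lambda$.*

*Proof. Step 1: choice of $\gamma$.* The Cauchy–Schwarz inequality gives $Q(0)\le\rho\omega_0<\zeta^2$. Since $Q$ is monic and $Q(\zeta)>0$, both roots of $Q$ have real part less than $\zeta$. Choose $\zeta_1<\zeta$ larger than these real parts and than $\sqrt{\alpha\rho}$, $\rho$ and $\omega_0$. As $\varphi(\zeta)=-\kappa$, the number $c_0=\min\{\kappa+\varphi(\zeta_1),1-\rho/\zeta_1\}$ is positive.

We have $\operatorname{Re}\varphi(\tau)=1+\rho-(1+\rho/|\tau|^2)\operatorname{Re}\tau$. So any $\mu$ with $\operatorname{Re}\mu\le c_0$ can be written $\mu=\kappa+\varphi(\tau)$ with $\operatorname{Re}\tau\ge\zeta_1$. Let $\vartheta=1-\gamma c_0/2$ and $\Omega=\{\mu:|1-\gamma\mu|\ge\vartheta\}$. A point of $\Omega$ has $\operatorname{Re}\mu\le c_0$ or $|\mu|^2\ge c_0/\gamma$. For small $\gamma$, it therefore corresponds to a $\tau$ with $|\tau|\ge\zeta_1$ and $Q(\tau)\ne0$.

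The number $m=1-\rho/\tau$ satisfies $\operatorname{Re}m\ge c_0$ and $|m|\le2$. For small $\gamma$, this gives $|1-\gamma(\kappa+m)|\le1-3\gamma c_0/4$. By continuity, one $\gamma_0$ serves for all of $\Lambda$. If $\nu=0$, it can serve for $[\min\Lambda,\infty[$, because $\zeta=1$ and $\rho,\omega_j\to0$ as $\lambda\to\infty$.

*Step 2: resolvent estimates.* Consider a sequence in which $\lambda$ converges in $\Lambda$, the typicality tolerance tends to zero, and $V$ is an index set of size $o(N)$. Put $U=S\setminus V$. We claim that, for $\mu\in\Omega$, w.e.p.
$$\|(L_{UU}-\mu)^{-1}\|\le C,\qquad L_{VV}-L_{VU}(L_{UU}-\mu)^{-1}L_{UV}\approx\kappa+m .\tag{21}$$

Convergence in $W_2$ gives $\hat z_V,\hat a_V\to0$. With $f=\hat z_U$ and $g=\hat a_U$, it also gives $\|f\|^2\to\omega_0$, $f^\top g\to\omega_1$ and $\|g\|^2\to\omega_2$. By Gaussian integration by parts, $\hat z^\top\hat a\to\alpha\rho/\zeta=\lim\alpha(1-\beta)$. Thus $(\Sigma+\varepsilon^2)(-\hat a/\alpha)=u-\beta\hat z+o(1)$, and the mean (16) of $h$ is $\hat z-\hat a/\alpha+o(1)$.

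We use the following observation twice. Let $H_0,K_0$ have bounded norms. Suppose $\mathcal R=(K_0H_0-\varphi(\tau))^{-1}$ is bounded, has size $(\rho+o(1))M$, and has normalized trace $\approx1/(\tau-\rho)$. Then $\Pi=\mathrm{Id}-H_0\mathcal RK_0$ has $\operatorname{tr}\Pi/M\approx m$. If columns $X'$ are appended to $H_0$ and columns $X'+\varepsilon G'$ to $K_0^\top$, the Schur complement is $(X'+\varepsilon G')^\top\Pi X'-\varphi(\tau)$. For independent Gaussian columns, (T3) evaluates it.

Write $L_{UU}-\kappa=A^\circ+u_Uh_U^\top$, where $A^\circ$ comes from the last $M-1$ rows. In an orthonormal basis starting with $f/\|f\|$, the matrix $A^\circ$ has the form of $A$, except that the first column of $X$ has variance $(1-\|f\|^2)/M$. The missing row is immaterial. Apply Lemma III.3 to the other columns. The Schur complement of the first one is
$$\approx(1-\omega_0)m-\varphi(\tau)=m(\tau-\omega_0)\ne0 .$$
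So $(A^\circ-\varphi(\tau))^{-1}$ is bounded w.e.p. Its off-diagonal blocks are negligible against fixed vectors, because the first column is centered and independent of the others. Its bilinear forms are thus $\approx$ those of $m^{-1}(\tau-ff^\top)^{-1}$. Since $h$ is independent of $A^\circ$,
$$1+h_U^\top(A^\circ-\varphi(\tau))^{-1}u_U\approx1+\frac{(f-g/\alpha)^\top(\tau-ff^\top)^{-1}(f-g)}m\to\frac{Q(\tau)}{(\tau-\rho)(\tau-\omega_0)}\ne0 .$$
The Sherman–Morrison formula proves the first part of (21). The normalized trace of this resolvent is still $\approx1/(\tau-\rho)$, since all modifications have bounded rank.

For the second part, set $\hat z_V$ to zero in $\Sigma^{1/2}$ and resample the entries of $h,u$ in $V$. This changes $H$ and $K$ by $\approx0$ in norm. The columns in $V$ become standard and independent of those in $U$, so the observation applies.

*Step 3: uniformity.* A finite net in $\mu$ shows that, w.e.p., the resolvent in (21) is bounded on $\Omega$ and
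$$\|B_{VV}+B_{VU}(w-B_{UU})^{-1}B_{UV}\|\le\vartheta':=1-2\gamma c_0/3<\vartheta\qquad(|w|=\vartheta).$$
Indeed, this matrix is $\mathrm{Id}$ minus $\gamma$ times the second matrix in (21), with $w=1-\gamma\mu$.

The sequence in Step 2 was arbitrary. Arguing by contradiction, for each $\lambda^\circ\in\Lambda$ there is $\eta>0$ such that these bounds hold, with one constant $C$, with probability at least $1-e^{-\eta N}$. This applies for large $N$ whenever $|\lambda-\lambda^\circ|$, the tolerance and $|V|/N$ are at most $\eta$. After decreasing $\eta$, a union bound makes them simultaneous in $V$. A finite cover of $\Lambda$ makes the constants uniform in $\lambda$.

*Step 4: small gain argument* [24]. Let $d_n=D_nBd_{n-1}$, where all $D_n$ agree with $P_S$ outside $V$. For $n\ge1$, $d_n$ is supported in $U\cup V$. Put $\|d\|_*^2=\sum_{n=1}^{n_1}\vartheta^{-2n}\|d_n\|^2$. By Parseval's identity and causality, Step 3 gives
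$$\|d_U\|_*\le C(\|d_V\|_*+\|d_0\|),\qquad\vartheta\|d_V\|_*\le\vartheta'\|d_V\|_*+C\|d_0\|,$$
with $C$ independent of $n_1$. Hence $\|d_n\|\le C\vartheta^n\|d_0\|$. Choose $J$ with $C\vartheta^J\le1/4$, and divide $\eta$ by $J$. ∎

We can now state the main result.

**Theorem III.7** *Consider the model of Section III-A. Let $\nu\ge0$, $\lambda>0$ and $\kappa=\nu\lambda$, and assume (17).*

(i) *If $\lambda<\lambda_c(\nu)$, then w.h.p. $T_\lambda$ has no stable fixed point. The probability that a given run with target $\lambda$ converges tends to zero.*

(ii) *If $\lambda>\lambda_c(\nu)$, then w.h.p. $T_\lambda$ has exactly one stable fixed point $\tilde x$, and a given run with target $\lambda$ can have no other limit. Let $(s,\theta)$ solve (9). In probability, the empirical law of $(\bar x_i,\tilde x_i)$ converges in $W_2$ to the law of $(\bar X,\hat X)$, and*
$$\|\tilde x-\bar x\|^2/N\to\delta\,(s^2/\alpha-\sigma^2).$$

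(iii) *If $\lambda>\lambda_c(\nu)$ and $\gamma$ is small enough, there is a run with target $\lambda$, with $x_0=0$ and a nonincreasing sequence $(\lambda_n)$ independent of $N$, such that w.h.p.*
$$\|x_n-\tilde x\|\le Ce^{-cn}\sqrt N\qquad\text{for all }n\in\mathbb N .$$

*Proof.* Propositions III.1 and III.5 and formula (15) give (i), and all of (ii) except existence and uniqueness. We prove these together with (iii).

*Step 1: a local principle.* Say that $T=T_{\lambda'}$ *contracts* on a ball if $\|T^Jx-T^Jx'\|\le\frac12\|x-x'\|$ whenever the first $J$ points of both orbits lie in the ball. The ball then contains at most one fixed point.

Put $C_1=2J\max(1,\|B\|)^J$. Suppose that $x$ lies in the ball at distance more than $C_1\|Tx-x\|$ from its boundary. Compare the orbit of $x$ with its shift. By induction, the orbit stays within $C_1\|Tx-x\|$ of $x$, and its increments are at most $C2^{-n/J}\|Tx-x\|$. So it converges linearly to a fixed point. This point is stable, because near it $T$ is affine by Proposition III.1(i) and $T^J$ is a contraction.

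*Step 2: a starting value $\lambda_0\ge\lambda$.* Suppose $\nu>0$. Choose $\lambda_0$ satisfying (17), with $\nu\lambda_0\ge\|KH\|+1$ w.h.p. If $\gamma\nu\lambda_0<1$, then $T_{\lambda_0}$ is a global contraction with factor $1-\gamma$.

Suppose $\nu=0$, and fix $\gamma\le\min(1,\gamma_0)$, where $\gamma_0$ depends only on $\lambda$. By (T3) and a union bound, w.h.p. all principal submatrices of $KH$ of size at most $cN$ are within $1/2$ of the identity. So (20) holds with $S=\varnothing$ for some $J$ and $\eta$. Consider the ball of radius $R\sqrt N$ about $0$. If $\lambda_0$ is large, then at each of its points at most $\eta N/2$ entries of $Bx+\gamma Ky$ exceed $\gamma\lambda_0$ in modulus. Hence $T_{\lambda_0}$ contracts on this ball. We can choose $R$ before $\lambda_0$ so that Step 1 applies to $x=0$ and the ball contains all stable fixed points. The latter uses Proposition III.5(ii) and the boundedness of $s$ as $\lambda\to\infty$.

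In both cases, w.h.p. $T_{\lambda_0}$ has exactly one stable fixed point, and the orbit of $0$ converges to it at a linear rate independent of $N$.

*Step 3: one continuation step.* Apply Lemma III.6 to $\Lambda=[\lambda,\lambda_0]$. Let $x^\circ$ be a typical fixed point for some $\lambda^\circ\in\Lambda$, at which (20) holds. The argument of the soft threshold at $x^\circ$ is $x^\circ+\gamma\lambda^\circ v^\circ$. Its entries are the images of the $\bar x_i+a_i$ under an increasing piecewise linear map whose slopes are bounded below. The density of $\bar X+s\xi$ is bounded uniformly on $\Lambda$. So there is $\iota>0$ such that, for a small enough typicality tolerance, at most $\eta N/4$ of these entries are within $2\iota$ of $\pm\gamma\lambda^\circ$.

Let $\|x-x^\circ\|\le R\sqrt N$ and $|\lambda'-\lambda^\circ|\le R$, where $R$ is now small. The argument of the threshold in $T_{\lambda'}x$ differs from the previous one by at most $CR\sqrt N$. For small $R$, it differs by more than $\iota$ in at most $\eta N/4$ entries, and the threshold moves by at most $\iota$. For any two such points, the matrix $D$ thus differs from $P_S$ in at most $\eta N$ entries. Moreover $B$ changes by $O(R)$, so (20) persists with the bound $1/2$. Hence $T_{\lambda'}$ contracts on the ball of radius $R\sqrt N$ about $x^\circ$.

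We also have $\|T_{\lambda'}x-x\|\le C(\|x-x^\circ\|+|\lambda'-\lambda^\circ|\sqrt N)$. Step 1 then provides $R'>0$, uniform on $\Lambda$, with the following property. If $|\lambda'-\lambda^\circ|\le R'$, then $T_{\lambda'}$ has exactly one fixed point within $R\sqrt N$ of $x^\circ$. This point is stable, and it attracts every $x$ with $\|x-x^\circ\|\le R'\sqrt N$ at a uniform linear rate.

*Step 4: conclusion.* Join $\lambda_0$ to $\lambda$ by a finite grid of mesh at most $R'$ whose points satisfy (17). By Proposition III.5 and Lemma III.6, w.h.p. all stable fixed points at all grid values are typical and satisfy (20). Apply Step 3 in both directions. The relation "at distance at most $R\sqrt N$" is then a bijection between the stable fixed points at consecutive grid values. There is exactly one at $\lambda_0$, hence exactly one at $\lambda$.

Finally, hold each grid value for a fixed number of iterations, enough to come within $R'\sqrt N$ of its stable fixed point. This run satisfies (iii). ∎

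## IV. Application to compressed sensing

### A. Amount of quadratic regularization

**Corollary IV.1** *In the model of Section III-A, suppose that*
$$\kappa>\frac{\varepsilon^4}{4(1+\varepsilon^2)}.$$
*Then conclusions (ii) and (iii) of Theorem III.7 hold for every $\lambda>0$. On the other hand, w.h.p. $KH+\kappa$ is not monotone, hence not cocoercive, if*
$$\kappa<\frac{\sqrt{1+(1-\delta)\varepsilon^2}-1}{2\delta}=\frac{1-\delta}{4\delta}\,\varepsilon^2+O(\varepsilon^4).$$

*Proof.* Take $\nu=\kappa/\lambda$. Proposition III.2 gives $\lambda>\lambda_c(\nu)$, and (17) holds because $\min\ell=-\varepsilon^4/(4\alpha)$.

For the second claim, let $x_1$ be a uniformly random unit vector orthogonal to $\operatorname{Ker}H$. Let $x_2$ be the normalized projection of $G^\top Hx_1$ onto $\operatorname{Ker}H$. Then $x_1^\top KHx_1\to1/\delta$, $x_2^\top KHx_1\to\varepsilon\sqrt{1-\delta}/\delta$, and $KHx_2=0$. The stated bound is minus the smallest eigenvalue of the limiting quadratic form on this plane. ∎

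For a small mismatch, the condition of [1] thus asks for a weight of order at least $\varepsilon^2$ in this model, while order $\varepsilon^4$ suffices with continuation.

### B. Cost of the mismatch in measurements

We now take $\kappa=0$, for which $L$ is w.h.p. not monotone. The condition $\chi<1$ says that the estimate has asymptotically fewer than $M/(1+\varepsilon^2)$ nonzero entries.

**Corollary IV.2** *In the model of Section III-A, let $\nu=0$. Let $(H',y')$ consist of the first $\lfloor M/\alpha\rfloor$ rows of $(H,y)$, multiplied by $\sqrt\alpha$. The map $\lambda\mapsto\lambda^\star=\theta(1-\chi)$ is an increasing bijection from $]\lambda_c,\infty[$ onto $]0,\infty[$. Let $\hat x$ minimize $\frac12\|y'-H'x\|^2+\lambda^\star\|x\|_1$. Then the empirical laws of $(\bar x_i,\tilde x_i)$ and $(\bar x_i,\hat x_i)$ have the same limit in $W_2$.*

*Proof.* By (11) and (12), $(\lambda^\star)'=\theta\,(\Delta^2-D(1-\omega_0))>0$. Also $\lambda^\star\to0$ as $\lambda\downarrow\lambda_c$, and $\lambda^\star\to\infty$ as $\lambda\to\infty$.

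The reduced problem has sampling ratio $\delta'=\delta/\alpha$ and noise variance $\alpha\sigma^2$. By [11, Thm. 1.5], its limit law is that of $(\bar X,\hat X)$, where $s^2=\alpha\sigma^2+\mathbb E(\hat X-\bar X)^2/\delta'$ and $\lambda^\star=\theta(1-\mathbb P(\hat X\ne0)/\delta')$. These are the first equation of (9) and the definition of $\lambda^\star$. ∎

The convergent phase therefore reproduces, in this asymptotic sense, the whole regularization path of a matched problem with $M/(1+\varepsilon^2)$ measurements. Convergence is lost exactly where that path ends. For example, a mismatch as large as $H$ itself ($\varepsilon=1$) costs half of the measurements.

## V. Conclusion

For Gaussian measurements and a Gaussian adjoint mismatch, we have located the regularization level at which PGA with an $\ell_1$ or elastic net penalty stops converging. Above this level, we have determined the asymptotic law of its limit and shown that small steps and continuation reach it at a dimension-free linear rate. Monotonicity of $KH+\kappa\,\mathrm{Id}$ is not needed.

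The critical value $\lambda=\lambda_c$ and the exceptional weight in (17) are not covered. Neither are structured matrices such as tomographic projectors, for which the guarantees of [1], [2] remain the applicable ones. Whether the size of the active set also governs stability for such matrices is an open question.
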